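# An Elementary Proof of Identifiability for Space-Factor-Guided Functional Principal Component Analysis without Tied Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-factor-guided functional principal component analysis (SF-FPCA) represents many correlated curves through sparse-plus-smooth loadings, eigenfunctions and scores. Wen, Li, Kong and Lin (2025) state that four conditions make these components identifiable, in the sense that the noise-free signal determines them. This note gives a short, self-contained proof. It consists of a count of nonzero entries and two applications of one lemma, which needs only Pythagoras' theorem and Bessel's inequality. The proof requires the variance orderings in the conditions to be strict. The printed conditions also allow ties, but the conclusion fails at every tie, so the proof covers exactly the cases in which the statement is true. With strict orderings, the sparsity bound can also be relaxed, and the result extends to the noisy curves when the eigenfunctions are continuous and the errors are uncorrelated over time.

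*Key words and phrases:* Identifiability; high-dimensional functional data; factor analysis; sparse loadings; Bessel's inequality

## 1 Introduction

Volume density curves of brain regions carry information about cognitive decline in Alzheimer's disease. Wen et al. (2025) introduced SF-FPCA to reduce a large collection of such curves to a few scores, and they interpret the fitted loadings anatomically. That interpretation presupposes that the components of the model are unique, which is the content of their Theorem 1.

Uniqueness involves two questions: whether the sparse part of the loadings can be separated from the smooth part, and whether the factors and eigenfunctions can be rotated. Earlier work on related models usually starts from a covariance matrix. Wang et al. (2017) identify the loadings through a theorem of Anderson and Rubin (1956), and then separate a sparse effect by counting zero entries. Bing et al. (2024) recover the loading space asymptotically from a residual covariance matrix. For the model without spatial structure, Wen and Lin (2022) obtain uniqueness as the sample size and dimension diverge.

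The closest earlier argument, and the only other proof of the theorem that I know of, is Supplementary Material A of Wen et al. (2025). It compares two parameter sets with equal signals, finds rows on which both sparse matrices vanish, and passes to the corresponding coordinates of the curves and errors. Only the opening of that proof was available to me, so I cannot offer a line-by-line comparison. The claim of simplicity rests on how little the proof below uses.

The proof works on the signal itself. It diagonalizes no covariance matrix or operator, inverts no matrix, and takes no limit. The main observation is that the conditions on the smooth coefficients and on the eigenfunctions are the same normalization, imposed once on a finite set and once on an interval. A single lemma therefore identifies both, together with their signs and the scores.

The ingredients are classical. The count is that of Wang et al. (2017, Proposition 2.1), also used by Wen et al. (2025), and is the usual uniqueness argument for sparse errors (see Candès and Tao, 2005). The lemma is the uniqueness of the singular value decomposition of Schmidt (1907), and its short extremal proof is given in full.

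Section 2 states the model and the theorem, and Section 3 contains the whole proof. Section 4 gives two extensions, whose proofs are in the supplementary materials. Section 5 concludes.

## 2 Model

Let $\mathbf M$ be a known $p\times\tau$ matrix of spatial basis function values, and fix $q<p$ and $K$. The SF-FPCA model, equation (5) of Wen et al. (2025), is

$$
\mathbf X(t)=\mathbf S(t)+\mathbf u(t),\qquad \mathbf S(t)=(\mathbf B+\mathbf M\boldsymbol\eta)\mathbf h(t),\qquad t\in[0,1]. \tag{1}
$$

Here $\mathbf B$ is $p\times q$, and $\boldsymbol\eta$ is $\tau\times q$ with columns $\boldsymbol\eta_j=(\eta_{j1},\dots,\eta_{j\tau})'$. The factor process $\mathbf h(t)=\boldsymbol\Phi'(t)\boldsymbol\zeta$ has components

$$
h_j(t)=\sum_{k=1}^K\phi_{jk}(t)\,\xi_{jk},\qquad j=1,\dots,q.
$$

The vector $\boldsymbol\zeta$ collects the centered scores $\xi_{jk}$. The block diagonal matrix $\boldsymbol\Phi$ collects the eigenfunctions $\phi_{jk}$, which are defined at every $t$. The error $\mathbf u$ is centered and independent of $\boldsymbol\zeta$, with $\operatorname{var}\{\mathbf u(t)\}=\sigma^2\mathbf I_p$.

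Write $\rho_{jk}=\operatorname{var}(\xi_{jk})$ and $\lambda_j=\sum_k\rho_{jk}$. In this notation, the conditions of Wen et al. (2025) are as follows.

**(I1)** For some integer $m$ with $q\le\tau\le m\le p$, any $m$ rows of $\mathbf M$ have rank $\tau$, and each column of $\mathbf B$ has at most $\lfloor(p-m)/(2q)\rfloor$ nonzero entries.

**(I2)** The vectors $\boldsymbol\eta_1,\dots,\boldsymbol\eta_q$ are orthonormal, and every $\eta_{j1}>0$.

**(I3)** The scores are uncorrelated, $\lambda_1\ge\dots\ge\lambda_q>0$, and $\rho_{j1}\ge\dots\ge\rho_{jK}>0$ for each $j$.

**(I4)** For each $j$, the functions $\phi_{j1},\dots,\phi_{jK}$ are orthonormal on $[0,1]$, and every $\phi_{jk}(0)>0$.

Call $(\mathbf B,\boldsymbol\eta,\boldsymbol\Phi,\boldsymbol\zeta)$ *admissible* if it satisfies (I1)–(I4). A competing admissible quadruple is marked by tildes. If the two use different values of $m$, the smaller value serves for both.

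As in the supplement of Wen et al. (2025), a quadruple is *identifiable* if it equals every admissible quadruple with the same signal, that is, with $\widetilde{\mathbf S}(t)=\mathbf S(t)$ for every $t$. Equalities between random variables are understood almost surely. A *tie* means $\lambda_j=\lambda_{j+1}$ or $\rho_{jk}=\rho_{j,k+1}$ for some indices. Equalities between $\rho_{jk}$ and $\rho_{j'k'}$ with $j\ne j'$ are allowed and do not count as ties.

**Theorem 1.** *Under (I1)–(I4), the quadruple $(\mathbf B,\boldsymbol\eta,\boldsymbol\Phi,\boldsymbol\zeta)$ is identifiable if and only if it has no tie.*

The original statement does not exclude ties. The "only if" part shows that it must be read with strict inequalities in (I3), and the "if" part is that statement with no other change.

## 3 Identification Procedure

### 3.1 Uniqueness of an orthogonal expansion

**Lemma 1.** *Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be two orthonormal families of real functions on a measure space, all positive at a point $s_0$. Let $x_1,\dots,x_r$ and $y_1,\dots,y_r$ be two orthogonal families in a real inner product space, with $\|x_1\|>\dots>\|x_r\|>0$ and $\|y_1\|\ge\dots\ge\|y_r\|$. If*

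$$
\sum_{i=1}^r a_i(s)\,x_i=\sum_{i=1}^r b_i(s)\,y_i\qquad\text{for every }s, \tag{2}
$$

*then $a_i=b_i$ everywhere and $x_i=y_i$, for all $i$.*

*Proof.* Multiply (2) by $b_1(s)$ and integrate. This gives $y_1=\sum_i c_ix_i$ with $c_i=\int a_ib_1$, and $\sum_i c_i^2\le1$ by Bessel's inequality. Hence

$$
\|y_1\|^2=\sum_i c_i^2\|x_i\|^2\le\|x_1\|^2 .
$$

Exchanging the two sides of (2) gives the reverse inequality, so equality holds. Since $\|x_i\|<\|x_1\|$ for $i>1$, this forces $c_i=0$ for $i>1$ and $c_1=\pm1$.

The inner product of (2) with $x_1=c_1y_1$ now gives $a_1(s)=c_1b_1(s)$ for every $s$. Taking $s=s_0$ shows that $c_1=1$. The first terms of (2) therefore agree. Cancel them and repeat. ∎

### 3.2 Proof of Theorem 1

Suppose that there is no tie and that $\widetilde{\mathbf S}=\mathbf S$.

*Step 1: separating the sparse part.* Rearranging the equality of signals gives

$$
\mathbf M\{\boldsymbol\eta\mathbf h(t)-\widetilde{\boldsymbol\eta}\widetilde{\mathbf h}(t)\}=\widetilde{\mathbf B}\widetilde{\mathbf h}(t)-\mathbf B\mathbf h(t). \tag{3}
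$$

The right side combines $2q$ columns, each with at most $(p-m)/(2q)$ nonzero entries, so it vanishes in at least $m$ rows. Those rows of $\mathbf M$ have rank $\tau$, so the vector in braces is zero. Thus, for every $t$,

$$
\boldsymbol\eta\mathbf h(t)=\widetilde{\boldsymbol\eta}\widetilde{\mathbf h}(t),\qquad \mathbf B\mathbf h(t)=\widetilde{\mathbf B}\widetilde{\mathbf h}(t). \tag{4}
$$

*Step 2: the loadings.* By (I3) and (I4), the processes $h_j$ are orthogonal for the inner product $\mathbb E\int_0^1 f(t)g(t)\,dt$, with squared norms $\lambda_j$. The same holds with tildes. The first identity in (4) is therefore an instance of (2) on $\{1,\dots,\tau\}$ with counting measure, where $s_0=1$, $a_j=\boldsymbol\eta_j$ and $x_j=h_j$. Lemma 1 gives $\boldsymbol\eta=\widetilde{\boldsymbol\eta}$.

Multiplying that identity by $\boldsymbol\eta'$ gives $\mathbf h(t)=\widetilde{\mathbf h}(t)$ for every $t$. The second identity becomes $(\mathbf B-\widetilde{\mathbf B})\mathbf h=\mathbf 0$. Since the $h_j$ are orthogonal and nonzero, $\mathbf B=\widetilde{\mathbf B}$.

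*Step 3: the eigenfunctions and scores.* For each $j$, the identity $h_j(t)=\widetilde h_j(t)$ is an instance of (2) on $[0,1]$, where $s_0=0$, $a_k=\phi_{jk}$ and $x_k=\xi_{jk}$. The scores are orthogonal for the inner product $\mathbb E(fg)$, with squared norms $\rho_{jk}$. Lemma 1 gives $\phi_{jk}=\widetilde\phi_{jk}$ and $\xi_{jk}=\widetilde\xi_{jk}$. This proves identifiability.

*Converse.* If $\lambda_j=\lambda_{j+1}$, interchange factors $j$ and $j+1$ in all four components. If $\rho_{jk}=\rho_{j,k+1}$, interchange $(\phi_{jk},\xi_{jk})$ and $(\phi_{j,k+1},\xi_{j,k+1})$. Either operation preserves the signal and (I1)–(I4). The first changes $\boldsymbol\eta$ and the second changes $\boldsymbol\Phi$, because the members of an orthonormal family are distinct. ∎

Admissible quadruples with ties do exist. Take $q=\tau=m=1$, $K=2$, $\mathbf M=(1,\dots,1)'$, $\mathbf B=\mathbf 0$ and $\boldsymbol\eta=1$, with eigenfunctions $1$ and $\sqrt2\cos(\pi t)$ and independent standard normal scores.

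## 4 Analysis of the sparsity and error conditions

The results of this section are not needed for Theorem 1. The first weakens the sparsity requirement when $q\ge2$.

**Proposition 1.** *Theorem 1 remains true when $2q$ is replaced by $q+1$ in (I1).*

For $q=3$, the value used in the data analysis of Wen et al. (2025), this raises the permitted number of nonzero entries per column from $\lfloor(p-m)/6\rfloor$ to $\lfloor(p-m)/4\rfloor$.

The second result starts from the noisy curves. Its part (b) uses errors that are uncorrelated over time, as is customary in functional data analysis (Yao et al., 2005).

**Proposition 2.** *Consider two versions of model (1) satisfying (I1)–(I4), the first with no tie. Suppose that $\mathbf X$ and $\widetilde{\mathbf X}$ have the same finite-dimensional distributions.*

*(a) Then $\mathbf B=\widetilde{\mathbf B}$ and $\boldsymbol\eta=\widetilde{\boldsymbol\eta}$.*

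*(b) Suppose also that, in both versions, the eigenfunctions are continuous and $\operatorname{cov}\{\mathbf u(s),\mathbf u(t)\}=\mathbf 0$ for $s\ne t$. Then $\boldsymbol\Phi=\widetilde{\boldsymbol\Phi}$, and $\boldsymbol\zeta$ and $\widetilde{\boldsymbol\zeta}$ have the same distribution. If moreover $\mathbf X(t)=\widetilde{\mathbf X}(t)$ for every $t$, then $\boldsymbol\zeta=\widetilde{\boldsymbol\zeta}$.*

The assumption on the errors in (b) cannot simply be dropped. Take $q=K=\tau=1$, $m=p\ge2$, $\mathbf M=(1,0,\dots,0)'$, $\mathbf B=\mathbf 0$ and $\boldsymbol\eta=1$. Let $\phi(t)=\sqrt2\cos(\pi t)$, and let $\xi,\xi^*,\varepsilon_1,\dots,\varepsilon_p$ be independent standard normal variables. Put

$$
X_1(t)=\phi(t)\xi+|\phi(t)|\xi^*+\sqrt2\sin(\pi t)\varepsilon_1,\qquad X_l(t)=\sqrt2\,\varepsilon_l\quad(l\ge2).
$$

Either $\mathbf M\phi(t)\xi$ or $\mathbf M|\phi(t)|\xi^*$ can serve as the signal. In each case (I1)–(I4) hold without ties, and the remainder is an independent error with variance $2\mathbf I_p$. Belhakem (2026, Proposition A13.6) pairs a function with its absolute value for a similar purpose.

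## 5 Discussion

Each condition has one role in the proof. Condition (I1) splits the signal into its sparse and smooth parts. Conditions (I2) and (I4) supply the orthonormal families and the points at which signs are fixed. The strict form of (I3) lets Lemma 1 remove one term at a time.

The results concern the population model on the whole interval $[0,1]$. They do not address the accuracy of estimation from finitely many curves and time points. I also do not know whether the constant $q+1$ in Proposition 1 is best possible.

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 5:111–150.

Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. *arXiv:2612.19308*.

Bing, X., Cheng, W., Feng, H., and Ning, Y. (2024). Inference in high-dimensional multivariate response regression with hidden variables. *J. Am. Stat. Assoc.*, 119(547):2066–2077.

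Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*, 51(12):4203–4215.

Schmidt, E. (1907). Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. *Math. Ann.*, 63:433–476.

Wang, J., Zhao, Q., Hastie, T., and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Stat.*, 45(5):1863–1894.

Wen, S., Li, Y., Kong, D., and Lin, H. (2025). Prediction of cognitive function via brain region volumes with applications to Alzheimer's disease based on space-factor-guided functional principal component analysis. *J. Am. Stat. Assoc.*, doi:10.1080/01621459.2025.2479220. Supplement at websites.umich.edu/~yili/SFFPCA_sup.pdf.

Wen, S. and Lin, H. (2022). Factor-guided functional PCA for high-dimensional functional data. *arXiv:2211.12012*.

Yao, F., Müller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Am. Stat. Assoc.*, 100(470):577–590.

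## Supplementary Material A: Proof of Proposition 1

Only Step 1 uses sparsity. Write $\mathbf C=\mathbf B+\mathbf M\boldsymbol\eta$, and let a subscript $\cdot j$ denote column $j$. Take the inner product of $\mathbf C\mathbf h=\widetilde{\mathbf C}\widetilde{\mathbf h}$ with $\widetilde h_j$, as in Step 2. Since $\widetilde\lambda_j>0$, this shows that $\widetilde{\mathbf C}_{\cdot j}=\mathbf C\mathbf a$ for some $\mathbf a\in\mathbb R^q$. Equivalently,

$$
\mathbf M(\boldsymbol\eta\mathbf a-\widetilde{\boldsymbol\eta}_j)=\widetilde{\mathbf B}_{\cdot j}-\mathbf B\mathbf a .
$$

The right side combines $q+1$ sparse columns, so it has at most $p-m$ nonzero entries. As in Step 1, both sides vanish. Every column of $\widetilde{\mathbf B}$ therefore lies in the column space of $\mathbf B$.

The right side of (3) is then a combination of the $q$ columns of $\mathbf B$, and again has at most $p-m$ nonzero entries. This gives (4), and the rest of the proof is unchanged. ∎

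## Supplementary Material B: Proof of Proposition 2

(a) Keep $\mathbf C=\mathbf B+\mathbf M\boldsymbol\eta$, and let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. Then

$$
\int_0^1\operatorname{var}\{\mathbf X(t)\}\,dt=\mathbf C\boldsymbol\Lambda\mathbf C'+\sigma^2\mathbf I_p .
$$

Since $q<p$, the smallest eigenvalue of this matrix is $\sigma^2$. Hence $\mathbf C\boldsymbol\Lambda\mathbf C'=\widetilde{\mathbf C}\widetilde{\boldsymbol\Lambda}\widetilde{\mathbf C}'$. Two $p\times q$ matrices whose rows have the same Gram matrix differ by an orthogonal factor on the right, so $\mathbf C\boldsymbol\Lambda^{1/2}=\widetilde{\mathbf C}\widetilde{\boldsymbol\Lambda}^{1/2}\mathbf O$ with $\mathbf O$ orthogonal.

Let $\mathbf z\sim N(\mathbf 0,\mathbf I_q)$. Apply Theorem 1 with $K=1$, all eigenfunctions equal to $1$, and scores $\boldsymbol\Lambda^{1/2}\mathbf z$ and $\widetilde{\boldsymbol\Lambda}^{1/2}\mathbf O\mathbf z$. It gives $\mathbf B=\widetilde{\mathbf B}$ and $\boldsymbol\eta=\widetilde{\boldsymbol\eta}$.

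(b) Choose distinct points $t_l\to t$ in $[0,1]$. Then $N^{-1}\sum_{l\le N}\mathbf X(t_l)\to\mathbf S(t)$ in mean square, because $\mathbf S$ is mean-square continuous and the averaged error has second moment $p\sigma^2/N$. The same holds with tildes. If $\mathbf X=\widetilde{\mathbf X}$, it follows that $\mathbf S=\widetilde{\mathbf S}$, and Theorem 1 applies directly.

In general, it follows that $\mathbf S$ and $\widetilde{\mathbf S}$ have the same finite-dimensional distributions. The matrix $\widetilde{\mathbf C}$ is injective. Indeed, $\widetilde{\mathbf C}\mathbf v=\mathbf 0$ means $\mathbf M\widetilde{\boldsymbol\eta}\mathbf v=-\widetilde{\mathbf B}\mathbf v$, so $\widetilde{\boldsymbol\eta}\mathbf v=\mathbf 0$ as in Step 1, and $\mathbf v=\mathbf 0$ by (I2).

By (I4), the linear map $\mathbf z\mapsto\widetilde{\mathbf C}\widetilde{\boldsymbol\Phi}'(\cdot)\mathbf z$ on $\mathbb R^{Kq}$ is then injective. Its domain is finite-dimensional, so finitely many time points already determine $\mathbf z$. Thus $\widetilde{\boldsymbol\zeta}=R\{\widetilde{\mathbf S}(s_1),\dots,\widetilde{\mathbf S}(s_n)\}$ for some points $s_1,\dots,s_n$ and some linear map $R$.

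Put $\boldsymbol\zeta^*=R\{\mathbf S(s_1),\dots,\mathbf S(s_n)\}$. For each $t$, the pair $(\mathbf S(t),\boldsymbol\zeta^*)$ has the same distribution as $(\widetilde{\mathbf S}(t),\widetilde{\boldsymbol\zeta})$. Hence $(\widetilde{\mathbf B},\widetilde{\boldsymbol\eta},\widetilde{\boldsymbol\Phi},\boldsymbol\zeta^*)$ is admissible and has signal $\mathbf S$. Theorem 1 gives $\boldsymbol\Phi=\widetilde{\boldsymbol\Phi}$ and $\boldsymbol\zeta=\boldsymbol\zeta^*$, and $\boldsymbol\zeta^*$ has the distribution of $\widetilde{\boldsymbol\zeta}$. ∎
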